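# An Exact Marginal Ergodic Theorem for Strongly Recurrent Samplers

Claude

*Autonomous unpublished manuscript*

**Summary.** A Markov chain with an improper invariant measure $\mu$ can have a subchain whose sample averages converge, although $\mu$ does not determine the limit. This paper treats chains on a general state space that satisfy a sector condition, as all reversible chains and Gibbs samplers do, and a weak form of irreducibility. The main theorem also assumes *strong recurrence*: the expected number $G(n)$ of visits to a small set in about $n$ steps grows by a definite factor whenever $n$ does. It *(a)* identifies the limit points in probability of the time averages of any bounded function with the limits of an explicit class of space averages, *(b)* thereby gives a necessary and sufficient condition for convergence in probability, with exact bounds when convergence fails, and *(c)* shows that the answer depends on the sampler only through $\mu$ and its Dirichlet form up to constant factors. Two samplers with comparable forms cannot converge to different limits even if we know only that $G(n)$ exceeds a positive power of $n$ infinitely often. No subpolynomial lower bound on $G$ suffices for this.

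## 1. Background

Markov chain Monte Carlo with an expanded or unidentified parameter often produces a Markov chain (MC) $Z(n)=(X(n),Y(n))$ whose invariant measure $\mu$ has infinite mass. Inference is then drawn from $X(n)$ alone. Liu and Wu [1999], Meng and van Dyk [1999], Gelfand and Sahu [1999] and Hobert [2001] justify this practice under various structural assumptions. Lavine [2003] uses a renewal argument to bound the distribution of $X(n)$ without assuming that $X(n)$ is Markov. The next two examples are his.

**Example 1** Let $\mu$ be counting measure on $\{0,1\}\times\mathbb Z$. Group the points into cells indexed by $i\in\mathbb Z$, either as $\{(0,i),(1,i)\}$ or as $\{(0,i),(1,2i+1),(1,2i+2)\}$. Move the cell index by a lazy simple random walk, then pick a point of the cell uniformly. Both chains are reversible with respect to $\mu$. The frequency of $X=1$ tends to $1/2$ for the first and to $2/3$ for the second.

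**Example 2** Let $Y(n)$ be a simple random walk with positive holding probability, and draw $X(n)\sim\mathrm{Bern}(p(Y(n)))$. Suppose $p(y)=1/3$ for $y<0$ and $p(y)=2/3$ for $y\ge0$. Then $X(n)$ converges in distribution to $\mathrm{Bern}(1/2)$. Yet the frequency of $X=1$ does not estimate $1/2$: it has a limiting arcsine law on $[1/3,2/3]$.

The ordinary ergodic theorem is useful because it equates a time average with a space average that does not involve the sampler. The examples leave three questions for the improper case. Which space averages should be used? Exactly when does one run give a consistent estimate? And which changes to the sampler leave the answer alone?

The closest results concern bounded observables in infinite ergodic theory. Dolgopyat, Lenci and Nándori [2019] use the local limit theorem to prove a weak law for random walks on $\mathbb Z^d$, for observables whose averages over large boxes converge. Biskup [2023] passes from box averages to time averages for walks among conductances on $\mathbb Z^d$, using heat kernel bounds. Limit points of occupation frequencies have been studied for systems with finitely many separated regions of infinite mass by Aaronson, Thaler and Zweimüller [2005], Coates, Melbourne and Talebi [2024] and Coates and Schindler [2026].

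Theorem 1 below needs no lattice, metric, local limit theorem or regular variation, and it covers every bounded measurable observable. Its stability conclusion contrasts with the examples of T. Lyons [1987], in which a bounded change of conductances alters the long run behavior of a transient chain.

Several tools are borrowed. The functional $I$ below is, for reversible chains, the continuous time rate function of Donsker and Varadhan [1975]. The functional $R$ and the resolvent martingale are as in Kipnis and Varadhan [1986]. Controlling a strongly recurrent walk through resistance is the method of Barlow, Coulhon and Kumagai [2005], who work on graphs with uniform volume and resistance estimates.

## 2. A Marginal Ergodic Theorem

Let $K$ be a transition kernel on $\mathcal Z$ with $\sigma$-finite invariant measure $\mu$. We identify a distribution $\rho\ll\mu$ with its density and write $\rho(u)=\int \rho u\,d\mu$. Unmarked norms and inner products are those of $L^2(\mu)$. Put $A=1-K$ and $\mathcal E(u,v)=\langle Au,v\rangle$, so that

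$$\mathcal E(u)\equiv\mathcal E(u,u)=\tfrac12\iint (u(z)-u(z'))^2\,\mu(dz)K(z,dz'). \tag{1}$$

Composing $u$ with an $L$-Lipschitz function therefore multiplies $\mathcal E(u)$ by at most $L^2$. Also $\mathcal E(\min(u,v))\le\mathcal E(u)+\mathcal E(v)$.

Fix a set $C$ with $0<\mu(C)<\infty$. Unless we say otherwise, the chain starts from $\nu=1_C/\mu(C)$. For real $n>0$ let

$$Q_n=(1+nA)^{-1}=\sum_{k\ge0}\frac1{n+1}\Big(\frac n{n+1}\Big)^kK^k,\qquad \omega_n=\nu Q_n,$$

$$G(n)=n\,\omega_n(C)/\mu(C),\qquad V(n)=n/G(n).$$

Thus $\omega_n$ is the law of the chain at a geometric time with mean $n$, and $\mu(C)G(n)$ is the expected number of earlier visits to $C$. The function $G$ is nondecreasing.

We use three conditions. The first two say that there are constants $S\ge1$ and $B$ such that, for all $u,v\in L^2(\mu)$,

$$|\mathcal E(u,v)|\le S\sqrt{\mathcal E(u)\mathcal E(v)}, \qquad\text{Condition I}$$

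$$\mathrm{Var}_\nu(u)\le B\,\mathcal E(u). \qquad\text{Condition II}$$

The third says that, for some $M>1$,

$$\liminf_{n\to\infty}G(Mn)/G(n)>1. \qquad\text{Condition III}$$

Condition I is the *sector condition*. Condition II holds for a suitable $C$ whenever the chain is $\mu$-irreducible on a countably generated $\sigma$-field. Condition III is *strong recurrence*; it holds, for instance, if $G(n)\asymp n^\gamma$ with $\gamma>0$. One conclusion also needs a uniform kind of aperiodicity: for some $S'$ and all $u\in L^2(\mu)$,

$$\mathcal E(u)\le S'\big(\|u\|^2-\|Ku\|^2\big). \qquad\text{Condition IV}$$

Section 4 discusses how to verify the conditions.

Call a kernel $\tilde K$ *comparable* to $K$ if it preserves $\mu$, satisfies Condition I, and has $b^{-1}\mathcal E(u)\le\tilde{\mathcal E}(u)\le b\,\mathcal E(u)$ for some $b\geq 1$ and all $u$.

For a probability density $\rho$ put $I(\rho)=\mathcal E(\sqrt\rho)$. Let $R(\rho)\le\infty$ be the least constant such that

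$$(\rho(u)-\nu(u))^2\le R(\rho)\,\mathcal E(u)\quad\text{for all bounded }u\in L^2(\mu).$$

So $I(\rho)$ measures how far $\rho$ is from being locally a multiple of $\mu$, and $R(\rho)$ is its resistance from $\nu$.

A sequence of probability densities $\rho_j$ is *accessible* if, for some times $n_j\to\infty$,

$$I(\rho_j)=O(1/n_j)\qquad\text{and}\qquad R(\rho_j)=O(G(n_j)).$$

Let $f:\mathcal Z\to\mathbb R^d$ be bounded and measurable; in applications it is a function of $X$. Define

$$\bar f_n=\frac1n\sum_{k<n}f(Z(k)),\qquad \Pi(f)=\text{the closure of }\big\{\lim_j\rho_j(f):(\rho_j)\text{ is accessible and the limit exists}\big\}.$$

**Theorem 1 (Exact Marginal Ergodic Theorem)** *Let Conditions I, II and III hold.*

*(a) The distance from $\bar f_n$ to $\Pi(f)$ tends to $0$ in probability, and every $c\in\Pi(f)$ satisfies*

$$\limsup_{n\to\infty}\Pr\big[|\bar f_n-c|<\epsilon\big]>0\quad\text{for all }\epsilon>0. \tag{2}$$

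*In particular, $\bar f_n\to c$ in probability if and only if $\rho_j(f)\to c$ for every accessible sequence.*

*(b) Every kernel comparable to $K$ satisfies Conditions I–III and has the same accessible sequences. Hence (a) holds for it with the same set $\Pi(f)$.*

*(c) If Condition IV also holds, every limit point of $\mathbf E f(Z(n))$ lies in $\Pi(f)$.*

For real $f$, the numbers $\pi^\ell(f)=\min\Pi(f)$ and $\pi^u(f)=\max\Pi(f)$ are thus the exact asymptotic bounds, in probability, on the sample average.

**Basic estimates.** These estimates and the five lemmas use only Conditions I and II. Since $\omega_n(1+nA)=\nu$, we have $\nu(u)=\omega_n(u)+n\mathcal E(u,\omega_n)$. Taking $u=\omega_n$ gives

$$\|\omega_n\|^2+n\mathcal E(\omega_n)=\nu(\omega_n)=1/V(n). \tag{3}$$

For general $u$, the same identity with Condition I and the Cauchy–Schwarz inequality gives

$$R(\omega_n)\le S^2G(n),\qquad \nu(u)^2\le S^2\,\frac{\|u\|^2+n\mathcal E(u)}{V(n)}. \tag{4}$$

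Put $u=\omega_{Mn}$ in (4) and use the monotonicity of $G$. This gives $S^{-2}V(n)\le V(Mn)\le MV(n)$ for $M\ge1$. Putting $u=\tilde\omega_n$, and then exchanging the two kernels, shows that $\tilde G\asymp G$ when $\tilde K$ is comparable to $K$.

Define the cutoff $\psi_n=\min(1,V(n)\omega_n)$. Then $\mu(\psi_n)\le V(n)$. By (3), the function $V(n)\omega_n$ has $\nu$-mean $1$ and energy at most $1/G(n)$. Hence $\mathcal E(\psi_n)\le 1/G(n)$, and Condition II gives $\nu(1-\psi_n)\le\sqrt{B/G(n)}$. So every probability density $\alpha$ satisfies

$$\alpha(1-\psi_n)\le\big(\sqrt B+\sqrt{R(\alpha)}\big)\big/\sqrt{G(n)}. \tag{5}$$

Next let $u=\sqrt\rho$ and $w=\sum_{i<k}K^iu$. Then $Aw=u-K^ku$, so $\mathcal E(w)\le\langle u,w\rangle\le k$. Condition I gives $\langle u-K^ku,u\rangle=\mathcal E(w,u)\le S\sqrt{kI(\rho)}$. By Cauchy–Schwarz and (1) for the kernel $K^k$,

$$\|\rho K^k-\rho\|_1\le\iint|u(z)^2-u(z')^2|\,\mu(dz)K^k(z,dz')\le\sqrt{8S}\,\big(kI(\rho)\big)^{1/4}. \tag{6}$$

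Call times $n_j\to\infty$ *regular* if

$$\lim_{M\to\infty}\liminf_j G(Mn_j)/G(n_j)=\infty .$$

Under Condition III all such times are regular. In the lemmas $n=n_j$ is regular, $V=V(n)$, and the index $j$ is suppressed. Constants do not depend on $j$.

Write $\alpha\lhd\beta$ (*contiguity*) if

$$\lim_{L\to\infty}\limsup_j\mu\big((\alpha-L\beta)_+\big)=0.$$

In that case $\beta(h)\to0$ implies $\alpha(h)\to0$ for uniformly bounded $h=h_j\ge0$.

One observation will be used repeatedly. Suppose a random time $T$ is independent of the chain, is $O(n)$, and takes each value with probability $O(1/n)$. Comparison with the geometric weights shows that the law of $Z(T)$ is at most a constant times $\omega_n$. Truncating a geometric time then shows that $\omega_{Mn}\lhd\omega_n$ for each fixed $M$.

**Lemma 1** *(a) If $R(\alpha)=O(G(n))$, then $\lim_{M\to\infty}\limsup_j\alpha(1-\psi_{Mn})=0$. If also $\mu(\alpha^{3/2})=O(V^{-1/2})$, then $\alpha\lhd\omega_n$.*

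*(b) If $\rho$ is accessible at the times $n$, then $\rho\lhd\omega_n$.*

*(c) If $\alpha\le L\omega_n$, then $R(\alpha)=O(G(n))$.*

*Proof.* (a) The first claim follows from (5) and regularity. For the second, Markov's inequality gives $\alpha\{\alpha>L/V\}=O(L^{-1/2})$. Off that set, $\alpha\psi_{Mn}\le LM\omega_{Mn}$. Hence

$$\mu\big((\alpha-LM\omega_{Mn})_+\big)\le O(L^{-1/2})+\alpha(1-\psi_{Mn}).$$

Take $L$ and $M$ large and use $\omega_{Mn}\lhd\omega_n$.

(b) Apply the definition of $R(\rho)$ to truncations of $\sqrt\rho$, and then use (4):

$$\mu(\rho^{3/2})\le\nu(\sqrt\rho)+\sqrt{R(\rho)I(\rho)}=O(V^{-1/2}).$$

Now apply (a).

(c) Let $c=\nu(u)$. Apply the first bound in (4) to $|u-c|-|c|\in L^2(\mu)$. Together with Condition II it gives

$$|\alpha(u)-c|\le L\,\omega_n(|u-c|)\le L\big(\sqrt B+S\sqrt{G(n)}\big)\sqrt{\mathcal E(u)}.\qquad\square$$

The proof remains valid if the kernel varies with $j$, provided $S$ is fixed and the forms are uniformly comparable.

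**Lemma 2** *Suppose $\alpha\lhd\omega_n$ and $\mathcal E(\alpha)=O(1/(nV))$. For each $\epsilon>0$ there is a sequence $\rho$, accessible at the times $n$, with $\limsup_j\|\rho-\alpha\|_1\le\epsilon$.*

*Proof.* Put $\phi=\min(\alpha,L\omega_n)$ and $s=(\sqrt\phi-\eta^2/\sqrt V)_+$, with $0<\eta<1$. Where $\phi\ge\eta^2/V$ we have $s^2\ge(1-\eta)^2\phi$. The integral of $\phi$ over the remaining set is at most

$$L\,\omega_n(1-\psi_{Mn})+\eta^2\mu(\psi_{Mn})/V\le L\,\omega_n(1-\psi_{Mn})+\eta^2M .$$

Choose $L$ large, then $M$ large, then $\eta$ small. This makes $\limsup_j\|s^2-\alpha\|_1$ as small as we like.

Let $\rho=s^2/\mu(s^2)$. By (3), $\mathcal E(\phi)=O(1/(nV))$. Since $s$ is a function of $\phi$ with Lipschitz constant $\sqrt V/(2\eta^2)$, we get $I(\rho)=O(1/n)$. Eventually $\rho\le2L\omega_n$, so $R(\rho)=O(G(n))$ by Lemma 1(c). $\square$

The next lemma is the main step. It says that the chain can travel between any two substantial regions within an arbitrarily small fraction of the run.

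**Lemma 3** *Suppose $\alpha\le L\omega_n$, and let the sets $E=E_j$ satisfy $\liminf_j\omega_n(E)>0$. Then for every $\epsilon>0$,*

$$\liminf_j\frac1n\sum_{k<\epsilon n}\alpha K^k(E)>0 .$$

*Proof.* By (3), $\omega_n\{\omega_n>L'/V\}\le1/L'$. Take $L'$ large and let $\beta$ be $\omega_n$ conditioned on $E\cap\{\omega_n\le L'/V\}$. After enlarging $L$, we have $\beta\le L\omega_n$ and $V\beta\le L1_E$ for large $j$. Therefore

$$0\le g_k\equiv V\alpha(K^k\beta)\le L\,\alpha K^k(E)\le L .$$

By Lemma 1(c) there is a $D$ with $R(\alpha),R(\beta)\le DG(n)$.

We first connect $\alpha$ to $\beta$ over a long time. Let $N=Mn$ with $M\geq 1$, and let $u=Q_N\beta$. Then $\beta(u)=\|u\|^2+N\mathcal E(u)$. By (4),

$$\beta(u)\le\nu(u)+\sqrt{DG(N)\mathcal E(u)}\le(S+\sqrt D)\sqrt{\beta(u)/V(N)} .$$

It follows that $N\mathcal E(u)\le\beta(u)\le(S+\sqrt D)^2/V(N)$. Also $\nu(u)=\beta(\omega_N)\ge\beta(\psi_N)/V(N)$. Hence

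$$\alpha(u)\ge\nu(u)-\sqrt{DG(n)\mathcal E(u)}\ge\frac1{V(N)}\left(\beta(\psi_N)-(S+\sqrt D)\sqrt{\frac{DG(n)}{G(N)}}\right).$$

By Lemma 1(a) and regularity, we can fix $M$ so that the last bracket eventually exceeds $1/2$. Then

$$MV\alpha(Q_{Mn}\beta)\ge1/2. \tag{7}$$

We now shorten the time by analyticity. Put

$$F_j(\zeta)=V\alpha\big((\zeta+nA)^{-1}\beta\big).$$

By Condition I, the complex numerical range of $A$ lies in the sector $|\arg\zeta|\le\arctan S$. So there is a $\theta>\pi/2$ such that $\|(\zeta+nA)^{-1}\|=O(1/|\zeta|)$ for $|\arg\zeta|<\theta$, uniformly in $n$. Moreover $\|\alpha\|\,\|\beta\|\le L^2/V$ by (3). Thus the functions $\zeta F_j(\zeta)$ are holomorphic and uniformly bounded on $|\arg\zeta|<\theta$. For $\zeta>0$,

$$F_j(\zeta)=\int_0^\infty(1+\zeta/n)^{-\lfloor nt\rfloor-1}g_{\lfloor nt\rfloor}\,dt .$$

Suppose the lemma fails. Along a subsequence, $t\mapsto g_{\lfloor nt\rfloor}$ converges weak-star to a bounded function $g$ that vanishes on $(0,\epsilon)$. Along a further subsequence, $F_j$ converges locally uniformly to a function $F$. On the positive axis, $F$ is the Laplace transform of $g$.

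If $\zeta F(\zeta)$ is bounded and holomorphic on a sector of half-angle greater than $\pi/2$, then $F$ is the Laplace transform of a bounded real analytic function on $(0,\infty)$ (Arendt et al. [2001], Thm. 2.6.1). By uniqueness of Laplace transforms, that function equals $g$ almost everywhere, so it vanishes identically. But (7) says $F(1/M)\ge1/2$, a contradiction. $\square$

In the remaining proofs we normalize so that $|f|\le1$.

**Lemma 4** *Let the times $n$ be integers, and suppose the events $H=\{|\bar f_n-c|<\epsilon\}$ have $\liminf_j\Pr[H]>0$. Then some accessible sequence has $\limsup_j|\rho(f)-c|\le2\epsilon$.*

*Proof.* Let $\gamma$ be the conditional expectation, given $H$, of the empirical distribution of $Z(0),\dots,Z(n-1)$. Then $|\gamma(f)-c|\le\epsilon$, and $\gamma\le L\omega_n$ for some $L$.

Let $0<\delta<1$, $m=\delta n$ and $\alpha=\gamma Q_m$. The identity $(n-m)Q_nQ_m=nQ_n-mQ_m$ gives $\alpha\le L\omega_n/(1-\delta)$. As in (3), $m\mathcal E(\alpha)\le\langle\gamma,\alpha\rangle\le L^2/V$. So Lemma 2 applies to $\alpha$. It remains to show that $\|\alpha-\gamma\|_1$ is small when $\delta$ is small.

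Let $h$ be real with $|h|\le1$, and put $w=Q_mh$. Then $|w|\le1$ and $h-w=m(w-Kw)$, so $|w-Kw|\le2/m$. We have

$$\frac1n\sum_{k<n}(h-w)(Z(k))=\delta\big(w(Z(0))-w(Z(n))+W\big),$$

where $W=\sum_{k<n}\{w(Z(k+1))-Kw(Z(k))\}$ is a sum of martingale differences. By telescoping,

$$\mathbf EW^2\le1+\sum_{k<n}\mathbf E\big[(w^2-(Kw)^2)(Z(k))\big]\le1+4/\delta .$$

Hence $|\gamma(h)-\alpha(h)|=|\gamma(h-w)|\le5\sqrt\delta/\Pr[H]$, uniformly in $h$. $\square$

**Lemma 5** *If $\rho$ is accessible at the times $n$ and $\rho(f)\to c$, then (2) holds.*

*Proof.* Fix $0<\epsilon<1$. By (6) there is a $\delta>0$ such that, with $m=\lceil\delta n\rceil$, we eventually have $|\mathbf E_\rho\bar f_m-c|\le\epsilon$. Pass to a subsequence along which the law of $\bar f_m$ under $\Pr_\rho$ converges weakly. By the law of large numbers, the support of the limit contains points $c_1,\dots,c_r$, repetitions allowed, whose average is within $2\epsilon$ of $c$.

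For some $\eta>0$, eventually $\Pr_\rho[|\bar f_m-c_i|<\epsilon]\ge2\eta$ for every $i$. The sets

$$E_i=\{z:\Pr\nolimits_z[|\bar f_m-c_i|<\epsilon]\ge\eta\}$$

then have $\rho(E_i)\ge\eta$. By Lemma 1(b), $\liminf_j\omega_n(E_i)>0$.

Now start the chain from $\nu$. Let $T_0,\dots,T_r$ be uniform on $\{0,\dots,\lceil\epsilon m\rceil-1\}$, independent of each other and of the chain. Put $t_0=T_0$ and $t_i=t_{i-1}+T_i+m$. Let $H_i$ be the event that, for every $1\le l\le i$, the average of $f$ over the block $[t_l-m,t_l)$ is within $\epsilon$ of $c_l$.

We show by induction that $\liminf_j\Pr[H_i]>0$. The event $H_0$ is certain. The law of $Z(t_{i-1})$ is at most a constant times $\omega_n$. By the induction hypothesis, so is its conditional law $\alpha$ given $H_{i-1}$. The Markov property gives

$$\Pr[H_i\mid H_{i-1}]\ge\frac{\eta}{\lceil\epsilon m\rceil}\sum_{k<\epsilon m}\alpha K^k(E_i),$$

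and Lemma 3 keeps the right side away from $0$.

The union of the $r$ blocks differs from $[0,rm)$ in at most $2(r+1)\epsilon m\le4\epsilon rm$ places. So $|\bar f_{rm}-c|\le7\epsilon$ on $H_r$. $\square$

**Proof of Theorem 1.** (a) Let $\Lambda$ be the set of $c$ satisfying (2). It is closed. By compactness of the unit ball, the distance from $\bar f_n$ to $\Lambda$ tends to $0$ in probability. Lemma 4 gives $\Lambda\subset\Pi(f)$, and Lemma 5 gives $\Pi(f)\subset\Lambda$.

(b) Passing to a comparable kernel changes $\mathcal E$, $G$, $I$ and $R$ by bounded factors.

(c) Let $w$ be a complex unit vector and $\zeta=\langle Kw,w\rangle$. Conditions I and IV give

$$|1-\zeta|\le(1+S)S'(1-\|Kw\|^2)\le2(1+S)S'(1-|\zeta|).$$

So for $|\lambda|>1$ we have $|\lambda-1|\le D|\lambda-\zeta|\le D\|(\lambda-K)w\|$, with $D$ constant. This is Ritt's condition, $\|(\lambda-K)^{-1}\|\le D/|\lambda-1|$. It implies $\|AK^n\|=O(1/n)$ (Nagy and Zemánek [1999]), and hence $\|A^2K^n\|=O(1/n^2)$.

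Let $\alpha=\nu K^n=\omega_n(1+nA)K^n$. By (3),

$$\mu(\alpha^{3/2})\le\|\alpha\|=O(V^{-1/2}),\qquad\mathcal E(\alpha)\le\|\alpha\|\,\|\alpha A\|=O(1/(nV)).$$

Let $v$ be the density of $\sum_{k<n}\nu K^k$. Then $\nu(u)-\alpha(u)=\mathcal E(u,v)$. Also $v\le en\,\omega_n$, so $\mathcal E(v)\le\nu(v)\le eG(n)$. Therefore $R(\alpha)\le eS^2G(n)$. By Lemmas 1(a) and 2, the laws $\nu K^n$ are asymptotically within any prescribed $L^1$ distance of an accessible sequence. $\square$

## 3. Changing the Sampler

Uniqueness of the limit needs much less than Condition III.

**Theorem 2** *Let Conditions I and II hold. Suppose that, for some $\gamma>0$, $G(n)\ge n^{\gamma}$ for arbitrarily large $n$. Then for each bounded $f$ there is a point $c$ that satisfies (2) for every kernel comparable to $K$. So whenever $\bar f_n$ converges in probability to a constant under such a kernel, that constant is $c$.*

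*Proof.* The sequence $s_k=\log_2G(2^k)-\gamma k/2$ is unbounded above. We claim that for each $j$ there is a $k_j\ge j$ with $s_{k_j+i}\ge s_{k_j}$ for all $1\le i\le j$. Otherwise $s_k$ would decrease along a sequence of indices with gaps at most $j$. Since $G$ is monotone, $s_k$ would then be bounded above.

The times $n_j=2^{k_j}$ are regular for $K$, and hence for every comparable kernel. Lemma 2 with $\alpha=\omega_n$ supplies a sequence accessible at these times. Pass to a subsequence along which $\rho_j(f)\to c$, and apply Lemma 5 to each comparable kernel. $\square$

The power of $n$ cannot be replaced by anything subpolynomial.

**Theorem 3** *Let $\epsilon_n\downarrow0$. There are a countable space, a $\{0,1\}$-valued function $X$ on it, and mutually comparable, irreducible, reversible, recurrent kernels $K_p$, $1/3\le p\le2/3$, with the following properties. With $C$ a single point, $G(n)\ge n^{\epsilon_n}$ for all large $n$. The frequency of $X=1$ tends in probability to $1$ if $p>1/2$, and to $0$ if $p<1/2$.*

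*Proof.* We use the standard electrical description of reversible chains (R. Lyons and Peres [2016], Ch. 2). As in T. Lyons [1987], the example rests on the sensitivity of harmonic measure on a binary tree to a left–right bias.

Let the positive integers $d_k\uparrow\infty$ grow so slowly that $\sum_k2^{2d_k-k}<\infty$ and $8^{d_k}\epsilon_k\to0$. For each $k\ge1$ take a full binary tree of depth $2d_k$. Identify all the roots with one point $o$, and let $C=\{o\}$. In tree $k$, give each edge to a left child conductance $p2^{-k}$ and each edge to a right child conductance $(1-p)2^{-k}$.

Number the leaves $1,2,\dots$, tree by tree and from left to right. Put $T_0=1$. If leaf $i$ is in tree $k$, put $T_i=4d_kT_{i-1}$ and give the leaf mass $2^{-k}T_i$. Successive leaf masses at least double. Let $\mu(o)=2$, and give the other vertices of tree $k$ mass $2^{2-k}$. The non-leaves have finite total mass.

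The kernel $K_p$ moves from $z$ along an edge with probability equal to its conductance divided by $\mu(z)$, and otherwise stays put. These kernels are reversible and comparable. They are recurrent because the total conductance is finite. Let $X=1$ at a leaf of tree $k$ if more than half of the last $d_k$ turns leading to it are to the left. Let $X=0$ at all other vertices.

Given $n$, choose $i$ with $\sqrt{T_{i-1}T_i}\le n<\sqrt{T_iT_{i+1}}$, and let leaf $i$ be in tree $k$. Then $T_{i-1}=o(n)$ and $n=o(T_{i+1})$. Let $\sigma$ be the hitting time of the set $D$ of leaves numbered $i$ or higher.

Consider a tree of height $h$ with conductances $p$ and $1-p$. Its resistance $r_h$ from root to leaves satisfies $r_0=0$ and $r_{h+1}\le(3+r_h)/2$, so $r_h\le3$. The effective conductance $\kappa$ from $o$ to $D$ therefore lies between $2^{-k}/3$ and $2^{1-k}$. Hence

$$\mathbf E\sigma\le\mu(D^c)/\kappa=O(T_{i-1})=o(n).$$

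Let $w$ be the ancestor of leaf $i$ at depth $d_k$. The effective conductance from $o$ to $w$ is at most $2^{-k}/d_k$. So the chain visits $w$ before time $\sigma$ with probability at most $2^{-k}/(d_k\kappa)\le3/d_k$. With probability tending to $1$, then, $Z(\sigma)$ descends from a vertex $w'\ne w$ at depth $d_l$ in some tree $l\ge k$. All leaves under such a $w'$ are numbered higher than $i$.

The law of $Z(\sigma)$ is the unit current into $D$. Under $w'$, the current entering a vertex of height $h+1$ splits between left and right in the ratio

$$\Big(\frac1{1-p}+r_h\Big):\Big(\frac1p+r_h\Big).$$

Given $w'$, the last $d_l$ turns are therefore independent. If $p>1/2$, each goes left with probability at least some constant greater than $1/2$. So $\Pr[X(\sigma)=1]\to1$. If $p<1/2$, this probability tends to $0$.

A leaf numbered higher than $i$ is left within $n$ steps with probability at most $n/T_{i+1}\to0$. The frequency of $X=1$ up to time $n$ thus equals $X(\sigma)+o(1)$ in probability.

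Finally, the time spent at $o$ before $\sigma$ is geometric with mean $\mu(o)/\kappa\ge2^k$, and $\Pr[\sigma\le n]\to1$. So $G(n)$ is at least a constant times $2^k$. On the other hand, $n\ge k+1$ and $\log n\le\log T_{i+1}=O(k8^{d_{k+1}})$. Hence $\epsilon_n\log n=o(k)$. $\square$

Example 2 shows that a limiting distribution for $X(n)$ does not make a single run consistent. For strongly recurrent reversible chains on a countable space we can say exactly what is missing. A *tuning* is a symmetric function $a(z,z')$ with values in $[1/4,1/2]$. The kernel $K_a$ proposes a move by $K$ and accepts it with probability $a$.

**Theorem 4** *Let $K$ be irreducible and reversible on a countable space, and let Condition III hold with $C=\{o\}$. For bounded real $f$, the averages $\bar f_n$ converge in probability to a constant under $K$ if and only if $\mathbf Ef(Z(n))$ converges under $K_a$ for every tuning $a$. In that case all these limits agree.*

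*Proof.* The kernels $K_a$ are reversible and uniformly comparable to $K$. They have nonnegative spectrum, so they satisfy Condition IV. Theorem 1 gives the "only if" part and the agreement of the limits.

Conversely, suppose the expectations converge for every $a$. Then so do their weighted averages $\Phi_n(a)=\omega_n^a(f)$. Each $\Phi_n$ is continuous on the space of tunings, which is compact and metrizable in the product topology.

Fix $\epsilon>0$. By Baire's theorem, one of the closed sets $\{a:|\Phi_n(a)-\Phi_N(a)|\le\epsilon\text{ for all }n\ge N\}$ has an interior point. So there are a tuning $b$, a finite set $F$ and a number $c_\epsilon$ such that

$$|\Phi_n(a)-c_\epsilon|\le2\epsilon\quad\text{whenever }n\ge N\text{ and }a=b\text{ on }F\times F. \tag{8}$$

We may take $b=1/3$ off $F\times F$.

Put $u=Q_n^bf-\Phi_n(b)$. Then $u(o)=0$, $|u|\le2$ and $|u-K_bu|\le2/n$. Any pointwise limit of $u$ along a subsequence is bounded and harmonic for the recurrent kernel $K_b$, and so is zero. Hence $v=(|u|-\epsilon)_+$ vanishes on $F$ for large $n$. Define

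$$\theta(z,z')=\frac{v(z)-v(z')}{u(z)-u(z')}\in[-1,1],\qquad a=\frac b{1-\theta/3},$$

with $0/0=0$. For large $n$, this $a$ is a tuning that agrees with $b$ on $F\times F$.

By construction $(1-K_a)(u-v/3)=(1-K_b)u$. Therefore

$$\big(1+n(1-K_a)\big)(u-v/3)=f-\Phi_n(b)-v/3 .$$

Apply $Q_n^a$ and evaluate at $o$. The result is

$$\omega_n^a(v)=3\big(\Phi_n(a)-\Phi_n(b)\big).$$

With (8), this gives $\omega_n^a(|Q_n^bf-c_\epsilon|)\le15\epsilon$ for all large $n$.

Let $\epsilon\to0$ along a sequence on which $c_\epsilon\to c$. A diagonal argument yields tunings $a_n$ and $b_n$ with

$$\omega_n^{a_n}\big(|Q_n^{b_n}f-c|\big)\to0 .$$

Let $\rho_j$ be accessible at times $n_j$. For any $\delta>0$ it is also accessible at the times $m=\lceil\delta n_j\rceil$. Lemma 1(b), with varying kernels, gives $\rho_j(Q_m^{b_m}f)\to c$. By (6) and Jensen's inequality,

$$\limsup_j\|\rho_jQ_m^{b_m}-\rho_j\|_1=O(\delta^{1/4}).$$

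Since $\delta$ is arbitrary, $\rho_j(f)\to c$. Theorem 1(a) finishes the proof. $\square$

## 4. Discussion

Of the four conditions, Condition III is the substantial restriction. Reversible chains satisfy Condition I with $S=1$. They satisfy Condition IV when $-1$ is not in the spectrum.

For Condition II, suppose that the chain is $\mu$-irreducible and the $\sigma$-field is countably generated. There are then $C$, $m$ and $p>0$ with $K^m(z,\cdot)\ge p\nu$ for all $z\in C$ (Meyn and Tweedie [1993], Thm. 5.2.1). Formula (1) and the triangle inequality give

$$p\,\mu(C)\,\mathrm{Var}_\nu(u)\le\langle u-K^mu,u\rangle\le m^2\mathcal E(u).$$

For a Harris recurrent chain, the starting distribution in Theorem 1(a) is immaterial. The Cesàro averages of the laws from any two starts merge in total variation (Thorisson [2000], Ch. 6), and a fixed shift of time changes $\bar f_n$ by $O(1/n)$. Shift-invariant events are trivial, so (2) also makes each point of $\Pi(f)$ an almost sure limit point of $\bar f_n$.

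**Example 3 (Gibbs samplers)** Suppose $\mu$ has proper full conditionals. The $q$ updates are orthogonal projections $P_1,\dots,P_q$ of $L^2(\mu)$. For a sweep $K=P_q\cdots P_1$, put $u_0=u$ and $u_i=P_iu_{i-1}$, and let

$$\Delta(u)=\|u\|^2-\|Ku\|^2=\sum_i\|u_{i-1}-u_i\|^2,\qquad D(u)=\sum_i\|u-P_iu\|^2 .$$

Since $u_i$ is in the range of $P_i$, we have $\|u-P_iu\|\le\|u-u_i\|\le\sqrt{q\Delta(u)}$. Iterating $\|u-u_i\|\le\|u-P_iu\|+\|u-u_{i-1}\|$ gives $\|u-u_i\|\le\sqrt{qD(u)}$. Also $2\mathcal E(u)=\Delta(u)+\|u-u_q\|^2$. Hence $\mathcal E\asymp\Delta\asymp D$. Finally,

$$|\mathcal E(u,v)|=\Big|\sum_i\langle u_{i-1}-u_i,v-P_iv\rangle\Big|\le\sqrt{\Delta(u)D(v)} .$$

So Conditions I and IV hold; for such estimates see Delyon and Delyon [1999]. A random scan with fixed positive selection probabilities also has $\mathcal E\asymp D$.

If one scan satisfies Conditions II and III, then all these scans have the same set $\Pi(f)$. Either all of them are consistent, with a common limit, or none is.

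**Example 4 (Subquadratic mass)** Consider a chain on a Euclidean space with bounded steps that satisfies Conditions I and II. Suppose $\mu\{|z|\le r\}\le r^{2-\eta}$ for some $\eta>0$ and arbitrarily large $r$. In (4) take $u=\min(1,(2-2|z|/r)_+)$ and $n=r^2$. This gives $V(r^2)=O(r^{2-\eta})$ along those $r$. So Theorem 2 applies, with no regularity assumption on the posterior.

**Example 5 (One flat direction)** Let $\mathcal Z$ be divided into slabs $\mathcal Z_i$, $i\in\mathbb Z$, of unit mass. When $\mu(dx,dy)=\pi(dx|y)\,dy$, one can take $\mathcal Z_i=\{i\le y<i+1\}$. Write $u_i=\int_{\mathcal Z_i}u\,d\mu$. Assume that Condition I holds, that each step crosses a bounded number of slabs, and that the chain mixes locally in the sense that

$$\sum_i\Big\{\int_{\mathcal Z_i}(u-u_i)^2d\mu+(u_{i+1}-u_i)^2\Big\}\le B\,\mathcal E(u). \tag{9}$$

Take $C=\mathcal Z_0$. A tent function of width $\sqrt n$ in (4) gives $V(n)=O(\sqrt n)$. Applying $u_0^2\le2\|u\|\sqrt{B\mathcal E(u)}$ to $\omega_n$ gives the reverse bound. So $G(n)\asymp\sqrt n$, and Theorem 1 applies.

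Let $\phi\ge0$ be Lipschitz, nonzero and compactly supported. The density proportional to $\phi(i/r)^2$ on $\mathcal Z_i$ has $I=O(r^{-2})$ and $R=O(r)$. These densities are therefore accessible at the times $r^2$.

Conversely, let $\rho$ be accessible at times $r^2$, and put $u=\sqrt\rho$. By (9), $u$ is within $O(1/r)$ of its slab averages in $L^2$. Also by (9), the linear interpolants of $i/r\mapsto\sqrt r\,u_i$ are bounded in the Sobolev space $H^1(\mathbb R)$. Testing $R(\rho)$ on a tent shows that the slabs with $|i|>Mr$ carry $\rho$-mass $O(M^{-1/2})$. The interpolants are thus relatively compact in $L^2(\mathbb R)$.

It follows that $\Pi(f)$ is the closure of the set of limit points, as $r\to\infty$, of $\int f_{\lfloor rt\rfloor}h(t)\,dt$, where $h$ ranges over the probability densities on $\mathbb R$. Approximating $h$ by step functions gives, for real $f$,

$$\pi^u(f)=\sup_{\eta>0}\ \limsup_{|r|\to\infty}\ \frac1{\eta r}\int_r^{(1+\eta)r}f_{\lfloor t\rfloor}\,dt,\qquad\pi^\ell(f)=-\pi^u(-f).$$

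In particular, $\bar f_n\to c$ in probability if and only if $f_1,f_2,\dots$ and $f_{-1},f_{-2},\dots$ both have Cesàro limit $c$. Neither $X$ nor $Y$ has to be Markov, and the sampler need not be translation invariant.

**Example 6 (Examples 1 and 2 continued)** Example 2 is an instance of Example 5 with $f=X$ and $f_i=p(i)$. The step function considered there gives $\Pi(f)=[1/3,2/3]$. Lavine's other two choices are $p$ alternating between $1/3$ and $2/3$, and $p(y)=.5+1/(|y|+2)$. Both give $\Pi(f)=\{1/2\}$.

Each chain of Example 1 also falls under Example 5, after rescaling $\mu$. Their limits can differ because their forms are not comparable. The indicator of $\{|y|\le r\}$ has bounded energy for the first chain and energy of order $r$ for the second.

Finally, there are two limits on Theorem 1. Convergence in probability cannot be strengthened to almost sure convergence, even for a lazy simple random walk (Dolgopyat, Lenci and Nándori [2019], Thm. 1.9). And the theorem does not cover transient chains, or diffusive chains with two flat directions, for which $G(n)\asymp\log n$. Theorem 3 shows that, when $G$ is subpolynomial, a lower bound on its growth cannot by itself make the limit independent of the sampler.
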